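# Convergence of Iterated Wasserstein Repair across Silos and Sensitive Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein audit of demographic parity comes with a canonical correction, which transports the scores of every group to their barycenter. A federation needs several such corrections, and each can undo the others. We prove that repeating them converges. Take any atomless real score with finite variance and finitely many finite-valued attributes, one of which may be the silo label. Cycling through the exact repairs converges, almost surely and in $L^2$, to a score that is independent of each attribute separately. This is a transport counterpart of the convergence of alternating projections and of iterative proportional fitting, although the constraint sets are nonconvex. For two attributes, the Kolmogorov disparity after $n$ repairs is $O(1/n)$, with a constant depending only on the joint law of the attributes, and this order cannot be improved in general. For a binary sensitive attribute with both groups present in every silo, alternating within-silo and population repairs also converges, to a score satisfying both local and global parity.

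## 1 Introduction

Institutions that share a scoring model often face several parity requirements. Each silo is audited on its own records, a regulator audits the pooled population, and more than one attribute may be protected. Charpentier et al. (2026) show how to measure population disparity, as a Wasserstein–Fréchet variance, from quantile summaries. They also explain why local and global audits disagree, a tension studied through information theory by Hamman and Dutta (2024). Their paper leaves mitigation aside.

The audited quantity is the cost of a specific correction, *barycenter repair* (Feldman et al., 2015; Chzhen et al., 2020; Le Gouic et al., 2020), known in genomics as quantile normalization (Bolstad et al., 2003). We study what happens when each authority applies its own repair in turn: do individual scores settle, or can they move forever?

### 1.1 Motivation

There are two difficulties.

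**(i) Repairs interfere.** A repair averages quantile functions, whereas the next audit mixes distribution functions. These operations do not commute, so restoring one parity generally breaks another. Repairing on the joint label of silo and groups avoids the conflict. It also erases every difference between these subpopulations, which is more than was required.

**(ii) Small steps do not imply convergence.** Each repair is a nearest-point projection in $L^2$, and the squared step lengths are easily seen to be summable. This still allows an endless slow drift. Convexity is unavailable, because the average of two fair scores need not be fair.

**A minimal example.** Let the silo $A\in\{1,2\}$ be a fair coin, and let the score $Z$ be uniform on $[0,1]$ and independent of $A$. Fix $0<a\le 1/16$ and define $S\in\{0,1\}$ by

$$
\text{silo 1: } S=0\iff |Z-\tfrac12+a|\le\tfrac14,\qquad 
\text{silo 2: } S=1\iff |Z-\tfrac12-a|\le\tfrac14. \tag{1}
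$$

Then $S$ is a fair coin independent of $A$, and the group cdfs deviate from the pooled cdf by up to $2a$. If we repair for $S$ and $A$ alternately, the disparity passes back and forth between the two attributes. It stays exactly $2a$ for the first $\lfloor 1/(16a)\rfloor$ repairs (Appendix C).

The classical models for our question are cyclic projections onto subspaces (Halperin, 1962; Sakai, 1995) and iterative proportional fitting (Csiszár, 1975). Both use a Pythagorean relation with every solution. Nonconvex projections are usually analyzed under transversality or Łojasiewicz assumptions (Lewis et al., 2009; Attouch et al., 2010). Without such assumptions they can have a continuum of cluster points (Bauschke and Noll, 2013).

Closest to our setting, Hu et al. (2024) proposed repairing several attributes one after another, in a single pass. Olshen and Rajaratnam (2010) study repeated standardization of rows and columns, which adjusts two moments. Quantile maps are also iterated toward a fixed target law (Chen and Gopinath, 2000; Pitié et al., 2007), and a recent preprint uses linearized transport to repair conditional independence (arXiv:2612.34120). We know of no earlier convergence theorem for the iterations studied here.

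### 1.2 Contributions

All results concern exact repairs of atomless real scores with finite variance.

- **Convergence for any number of attributes.** Sequential repair converges under any schedule that revisits every attribute within a bounded time. We assume no smoothness, no overlap of supports and no closeness to a solution (Theorem 3.1).
- **A sharp rate for two attributes.** Alternating between silos and groups reduces the Kolmogorov disparity at rate $1/n$, uniformly over score laws (Theorem 4.1).
- **Local and global parity together.** For two groups present in every silo, alternating within-silo and population repairs converges to a score that passes both audits (Theorem 5.1).
- **No collapse.** For initial laws of finite entropy, both limits retain an explicit amount of variance (Proposition 5.2).

**Organization.** Section 2 defines the repairs. Section 3 states the convergence theorem, and Section 4 gives the rate. Section 5 treats local and global parity. Complete proofs are in the appendices.

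## 2 Setting and barycenter repair

### 2.1 Data model and notation

Each individual has a score $Z$ and belongs to a *cell* $C$ in a finite set $\mathcal C$. Write $w_c=\mathbb P(C=c)>0$ and $w=\min_c w_c$. The *attributes* $B_1,\dots,B_m$ are functions of $C$, and together with the weights they form the *design*. In the basic federated case, $C=(A,S)$ consists of a silo $A\in[d]$ and a sensitive group $S$.

A score is *admissible* if it is atomless and has finite variance. A discrete score of finite variance becomes admissible after a small independent jitter. The *rank* of $Z$ is the uniform variable $V=F(Z)$, where $F$ is the pooled cdf. Its *cell rank* is defined in the same way from the cdf given $C$. We write $I(\cdot\,;\cdot)$ for mutual information.

We measure disparity over all decision thresholds by

$$
\kappa(Z):=\max_{i,b}\ \sup_z\big|\mathbb P(Z\le z\mid B_i=b)-\mathbb P(Z\le z)\big|.
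$$

### 2.2 Repairs as projections

For an attribute $B$, let $\alpha_b=\mathbb P(B=b)$. Let $F_b$ and $Q_b$ be the cdf and quantile function of $Z$ given $B=b$. The Wasserstein barycenter has quantile function $Q^*=\sum_b\alpha_bQ_b$ (Agueh and Carlier, 2011). The functional audited by Charpentier et al. is

$$
U_2(Z;B)=\sum_b\alpha_b\int_0^1(Q_b-Q^*)^2.
$$

**Definition 2.1 (Barycenter repair).** The repair of $Z$ for $B$ is $\mathsf R_BZ:=Q^*(F_B(Z))$.

It is a closest score to $Z$ in $L^2$ among those independent of $B$ (Chzhen et al., 2020; Le Gouic et al., 2020).

**Lemma 2.2 (One repair).** If $Z$ is admissible, then $Z'=\mathsf R_BZ$ is admissible and independent of $B$. Its rank is $F_B(Z)$, and its cell rank equals that of $Z$. Moreover,

$$
\mathbb E[Z\mid Z']=Z',\qquad 
\mathbb E(Z-Z')^2=U_2(Z;B)=\operatorname{Var}Z-\operatorname{Var}Z',
$$

$$
I(Z';C)\le I(Z;C)-I(Z;B). \tag{2}
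$$

Inequality (2) is a version of the entropy argument used for iterative Gaussianization.

## 3 Sequential repair: convergence

A schedule $(i_n)_{n\ge0}$ is *$M$-regular* if any $M$ consecutive entries contain all of $1,\dots,m$. The cyclic schedule is $m$-regular. Set

$$
Z_{n+1}=\mathsf R_{B_{i_n}}Z_n,
$$

and let $V_n$ be the rank of $Z_n$.

**Theorem 3.1 (Convergence of sequential repair).** Let $Z_0$ be admissible and the schedule $M$-regular. Then $Z_n$ converges almost surely and in $L^2$. The limit $Z_\infty$ is independent of each $B_i$, and on each cell it is a nondecreasing function of $Z_0$.

There is a constant $K$, depending only on the design and $M$, such that $\sum_{t\ge0}\kappa(Z_t)^2\le K$ and

$$
\mathbb E|V_N-V_n|\le K\Big(\sum_{t\ge n}\kappa(Z_t)^2\Big)^{1/2}
\qquad\text{for all }N\ge n. \tag{3}
$$

*Proof sketch.* Fix a rank threshold and record the share of each cell below it. Near the threshold, a repair translates each cell and slightly distorts it. By (2), the distortions are square summable at almost every threshold.

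We prove two facts about time intervals of small total distortion. The shares cannot drift by more than a multiple of the largest parity violation, and that violation cannot grow by more than a constant factor. Total drift is therefore bounded by the initial violation plus the sum of distortion times violation, up to a constant. Cauchy–Schwarz gives (3). The full proof is in Appendix B.

**Interpretation.** Step $t$ moves a rank by at most $\kappa(Z_t)$, so the triangle inequality gives only the bound $\sum_t\kappa(Z_t)$. Inequality (3) shows that successive repairs cancel enough for a sum of squares to suffice. Its constant does not depend on the score laws, which may be singular or have disjoint supports.

## 4 Federated repair for silos and groups

**Protocol (overview).** Take $B_1=A$ and $B_2=S$. The repair for $A$ removes cross-silo heterogeneity, and needs only the weighted average of the silos' quantile functions. The repair for $S$ restores population parity, and needs only the mixtures $\sum_j\pi_{j\mid s}F_{j,s}$, where $\pi_{j\mid s}=\mathbb P(A=j\mid S=s)$ and $F_{j,s}$ is the cell cdf. The audit of Charpentier et al. computes the same two kinds of aggregate. Each silo applies the resulting monotone maps to its own scores.

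**Theorem 4.1 (Sharp rate for two attributes).** Let $m=2$, let $Z_0$ be admissible, and alternate the two repairs. Then $\kappa(Z_n)$ is nonincreasing for $n\ge1$. With $V_\infty=\lim V_n$ and a constant $K$ depending only on the design,

$$
\kappa(Z_n)\le\frac Kn,\qquad 
\mathbb E|V_\infty-V_n|\le\frac K{\sqrt n},\qquad 
\mathbb E|V_\infty-V_0|\le K\sqrt{\kappa(Z_0)}.
$$

When the attributes are two independent fair coins, for every $n\ge1$ there is an admissible $Z_0$ with $\kappa(Z_n)=1/(8n)$.

**Interpretation.** After $O(1/\varepsilon)$ rounds, the acceptance rate of every silo and every group is within $\varepsilon$ of the population rate, at all thresholds. The last bound says that a nearly fair score is only slightly re-ranked, however long the protocol runs.

## 5 Local–global mismatch: enforcing both parities

Silos may need to keep different score laws while being fair internally. The requirements are then local parity, $Z\perp\!\!\!\perp S\mid A$, and global parity, $Z\perp\!\!\!\perp S$. Let $C=(A,S)$. The *local repair* $\mathsf R_{S\mid A}$ applies $\mathsf R_S$ separately inside each silo, with that silo's group weights.

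**Theorem 5.1 (Alternating local and global repair).** Suppose $S\in\{0,1\}$ and every silo contains both groups. Starting from an admissible $Z_0$, apply $\mathsf R_{S\mid A}$ and $\mathsf R_S$ alternately. Then $Z_n$ converges almost surely and in $L^2$ to a score satisfying local and global parity. Moreover, $U_2(Z_n;S)\le\operatorname{Var}(Z_0)/n$ for $n\ge1$.

*Proof sketch.* We move a threshold as if it belonged to a silo with the population's composition. The global gap at this threshold never reverses sign. Any mass that crosses the threshold reduces the gap, so the initial gap bounds all later crossings. The full proof is in Appendix D.

Each repair lowers the variance, and constant scores satisfy every parity constraint. The next result excludes this trivial limit. Write $h(Z\mid C)$ for conditional differential entropy.

**Proposition 5.2 (No collapse).** In Theorem 3.1 or Theorem 5.1, suppose every cell law of $Z_0$ has a density of finite entropy. Then

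$$
h(Z_\infty\mid C)\ge h(Z_0\mid C),\qquad 
\mathbb E\operatorname{Var}(Z_\infty\mid C)\ge\frac{e^{2h(Z_0\mid C)}}{2\pi e}.
$$

For Gaussian cells with a common variance $\sigma^2$, the lower bound is $\sigma^2$.

## 6 Discussion and conclusion

Mixing and barycentering do not commute, and this prevents one pass of repairs from reconciling several audits. Our results show that the interference dies out and that individual scores converge.

**Limitations.** We do not claim that the limit is the closest score satisfying all constraints. The constants can be very large when there are many cells or some are rare. The repairs use exact distribution functions, and we do not analyze sketching errors. We leave open vector-valued scores, schedules with unbounded gaps, the optimal rate for three or more attributes, and Theorem 5.1 for three or more groups.

**Conclusion.** On the real line, authorities that regularly restore parity for their own attributes reach a common fair score, without solving a joint optimization problem.

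## Impact Statement

The repairs use protected attributes and can change rankings between cells, which may be unlawful or undesirable in some applications. Parity for each attribute does not imply parity for their intersections. No privacy guarantee is claimed for the shared distributions.

## References

- Agueh, M. and Carlier, G. (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43.
- Attouch, H., Bolte, J., Redont, P. and Soubeyran, A. (2010). Proximal alternating minimization and projection methods for nonconvex problems. *Math. Oper. Res.* 35.
- Bauschke, H. and Noll, D. (2013). On cluster points of alternating projections. *Serdica Math. J.* 39.
- Bolstad, B., Irizarry, R., Åstrand, M. and Speed, T. (2003). A comparison of normalization methods for high density oligonucleotide array data based on variance and bias. *Bioinformatics* 19.
- Charpentier, A., Fernandes Machado, A., Côté, O. and Hu, F. (2026). Federated measurement of demographic disparities from quantile sketches. arXiv:2602.18870.
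- Chen, S. and Gopinath, R. (2000). Gaussianization. *NeurIPS*.
- Chzhen, E., Denis, C., Hebiri, M., Oneto, L. and Pontil, M. (2020). Fair regression with Wasserstein barycenters. *NeurIPS*.
- *Conditional independence repair by linearized optimal transport* (2026). arXiv:2612.34120.
- Crippa, G. and De Lellis, C. (2008). Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.* 616.
- Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- Feldman, M., Friedler, S., Moeller, J., Scheidegger, C. and Venkatasubramanian, S. (2015). Certifying and removing disparate impact. *KDD*.
- Graf, G. M. (1990). Asymptotic completeness for N-body short-range quantum systems: a new proof. *Comm. Math. Phys.* 132.
- Halperin, I. (1962). The product of projection operators. *Acta Sci. Math. (Szeged)* 23.
- Hamman, F. and Dutta, S. (2024). Demystifying local and global fairness trade-offs in federated learning using partial information decomposition. *ICLR*.
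- Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- Hu, F., Ratz, P. and Charpentier, A. (2024). A sequentially fair mechanism for multiple sensitive attributes. *AAAI*.
- Le Gouic, T., Loubes, J.-M. and Rigollet, P. (2020). Projection to fairness in statistical learning. arXiv:2005.11720.
- Lewis, A., Luke, D. R. and Malick, J. (2009). Local linear convergence for alternating and averaged nonconvex projections. *Found. Comput. Math.* 9.
- Olshen, R. and Rajaratnam, B. (2010). Successive normalization of rectangular arrays. *Ann. Statist.* 38.
- Pitié, F., Kokaram, A. and Dahyot, R. (2007). Automated colour grading using colour distribution transfer. *Comput. Vis. Image Underst.* 107.
- Rockafellar, R. T. (1969). The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and its Applications*.
- Sakai, M. (1995). Strong convergence of infinite products of orthogonal projections in Hilbert space. *Appl. Anal.* 59.

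## A Technical lemmas

We write $a\lesssim b$ if $a\le Kb$ for a constant depending only on the design and $M$. We equip $\mathbb R^{\mathcal C}$ with $\langle a,b\rangle=\sum_cw_ca_cb_c$ and the associated norm $\|\cdot\|$.

### A.1 Ranks and repairs

**Lemma A.1 (Monotone maps).** If $\phi$ is nondecreasing and $\phi(X)$ is atomless, then $\mathbb P(\phi(X)\le\phi(x))=\mathbb P(X\le x)$ for every $x$.

*Proof.* The two events differ only within the null event $\{\phi(X)=\phi(x)\}$. ∎

*Proof of Lemma 2.2.* The conditional laws of $Z$ are atomless. Hence $V'=F_B(Z)$ is uniform and independent of $B$, and $Z=Q_B(V')$ almost surely. Each $Q_b$ is strictly increasing, and so is $Q^*$. Therefore $Z'$ is atomless, has rank $V'$, and satisfies $\mathbb E[Z\mid Z']=Q^*(V')=Z'$. The variance identities follow. Lemma A.1, applied in each cell, shows that cell ranks are unchanged.

Finally, $B$ is a function of $C$, and $Z'$ is a function of $(B,Z)$. The chain rule and data processing give

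$$
I(Z';C)=I(Z';C\mid B)\le I(Z;C\mid B)=I(Z;C)-I(Z;B).\qquad∎
$$

**Lemma A.2 (From laws to scores).** Apply any sequence of repairs, local or not, to an admissible $Z_0$. Then $\sum_n\mathbb E(Z_{n+1}-Z_n)^2\le\operatorname{Var}Z_0$, and the pooled laws converge weakly.

Suppose also that each cell cdf converges on a dense set. Then $Z_n$ converges almost surely and in $L^2$. On each cell the limit is a nondecreasing function of $Z_0$, and it satisfies every parity constraint that holds infinitely often.

*Proof.* Both kinds of repair satisfy $\mathbb E[Z_n\mid Z_{n+1}]=Z_{n+1}$. So the variances telescope, and $\mathbb Ef(Z_n)$ is nonincreasing for convex $f$. Taking $f(z)=(z^2-r)_+$ shows that $(Z_n^2)$ is uniformly integrable. Taking $f(z)=(r-z)_+$ shows that all weak cluster points have the same integrated cdf, so they coincide.

Under the extra assumption, the cell laws converge weakly by tightness. Their quantile functions $Q_c^n$ then converge almost everywhere. The cell rank $\Theta$ never changes, so $Z_n=Q_C^n(\Theta)$ converges almost surely to a nondecreasing function of $\Theta$ on each cell. Uniform integrability gives convergence in $L^2$. Parity constraints are linear identities among cell laws, and they pass to weak limits. ∎

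### A.2 Sign-preserving decompositions

Say that $a$ *conforms to* $J$ if $a_c\ne0$ implies $a_cJ_c>0$. The following fact is standard (Hoffman, 1952; Rockafellar, 1969).

**Lemma A.3.** For every subspace $E\subset\mathbb R^{\mathcal C}$ there is a constant $K_E$ such that every $J$ can be written as $r+\gamma^1+\dots+\gamma^p$, where:

1. all terms conform to $J$, and every $\gamma^l$ lies in $E$;
2. $\|r\|\le K_E\operatorname{dist}(J,E)$;
3. every nonzero coordinate of $\gamma^l$ has modulus at least $\|\gamma^l\|/K_E$.

*Proof.* The vectors conforming to $J$ form a pointed polyhedral cone $O(J)$, and there are finitely many such cones. Among the $\gamma\in E$ with each $\gamma_c$ between $0$ and $J_c$, choose one maximizing $\sum_c|\gamma_c|$. Put $r=J-\gamma$.

Then $O(r)\cap E=\{0\}$, since otherwise a small vector could be added to $\gamma$. By compactness, $\|a\|\le K_E\operatorname{dist}(a,E)$ on each of the cones that meets $E$ only at $0$. This gives property 2. Now write $\gamma$ as a sum of vectors on extreme rays of $O(J)\cap E$. Only finitely many rays occur, which gives property 3. ∎

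## B Proofs for Section 3

### B.1 The dynamics of ranks

Let $G_c^n$ be the cdf of $V_n$ given $C=c$. It is $1/w$-Lipschitz because $V_n$ is uniform. Let $P_i$ be conditional expectation given $B_i$, viewed as an orthogonal projection of $\mathbb R^{\mathcal C}$, and put $L=\bigcap_i\ker P_i$. Define

$$
g_c^n(y)=G_c^n(y)-y,\qquad u^n(y)=P_{i_n}g^n(y),\qquad \phi_c^n(y)=y+u_c^n(y).
$$

Thus $\phi_c^n$ is the cdf of $V_n$ given the value that $B_{i_n}$ takes on $c$. We have $u^n(y)\in L^\perp$, $\sum_cw_cu_c^n(y)=0$ and $u^n(0)=0$. Lemmas 2.2 and A.1 give

$$
V_{n+1}=\phi_C^n(V_n),\qquad G_c^{n+1}\circ\phi_c^n=G_c^n. \tag{4}
$$

Set

$$
I_n=I(V_n;B_{i_n}),\qquad e_n(y)=\max_c|(u_c^n)'(y)|,\qquad \delta_n=\max_{c,y}|u_c^n(y)|\le\kappa(Z_n).
$$

Given $V_n=y$, the attribute $B_{i_n}$ takes the value $b$ with probability $\alpha_b(1+(u_b^n)'(y))$. Pinsker's inequality therefore gives $I_n\ge\frac{w^2}2\int e_n^2$. A score and its rank determine each other almost surely, so (2) applies to ranks and telescopes. Hence

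$$
\delta_n^2\le\int_0^1e_n^2\lesssim I_n,\qquad \sum_nI_n\le\log|\mathcal C|. \tag{5}
$$

Define the *distortion* at $x$ by

$$
\epsilon_n(x)=\sup_{y\in[0,1],\,y\ne x}\frac1{y-x}\int_x^ye_n.
$$

By this definition and the Hardy–Littlewood maximal inequality in $L^2$,

$$
|u_c^n(y)-u_c^n(x)|\le\epsilon_n(x)|y-x|,\qquad \int_0^1\epsilon_n^2\lesssim I_n. \tag{6}
$$

This use of maximal functions to control a flow follows Crippa and De Lellis (2008).

### B.2 Three relations at a fixed threshold

Fix $x\in(0,1)$, and write $g^n,u^n,\epsilon_n$ for the values at $x$. The *violation* is $\Delta_n=\operatorname{dist}(g^n,L)$. The accumulated translation is $\sigma^n=\sum_{t<n}u^t\in L^\perp$.

**Step sizes.** We have

$$
\|u^n\|\le\Delta_n,\qquad 
\|g^{n+1}-g^n\|\le\frac{\|u^n\|}w,\qquad 
\Delta_{n+1}\lesssim\Delta_n\lesssim\sum_{t=n}^{n+M-1}\|u^t\|. \tag{7}
$$

The first bound holds because $P_{i_n}$ vanishes on $L$. The second follows from (4) and the Lipschitz bound. Together they give $\Delta_{n+1}\lesssim\Delta_n$.

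For the last bound, $\Delta_n\lesssim\sum_i\|P_ig^n\|$, since both sides are seminorms of $g^n$ with kernel $L$. Each $i$ equals $i_t$ for some $t\in[n,n+M-1]$, and then $\|P_ig^n\|\le\|u^t\|+\|g^t-g^n\|$.

**Markers.** For $k\le n$, put

$$
\xi_c^{k,n}=\phi_c^{n-1}\circ\dots\circ\phi_c^k(x)-x,\qquad \xi^{k,k}=0.
$$

By (4), $g_c^k-g_c^n=G_c^n(x+\xi_c^{k,n})-G_c^n(x)$. Monotonicity of $G_c^n$ and (6) give

$$
g^k-g^n\text{ conforms to }\xi^{k,n},\qquad 
|\xi_c^{k,n+1}-\xi_c^{k,n}-u_c^n|\le\epsilon_n|\xi_c^{k,n}|. \tag{8}
$$

**Energy.** Let $\chi_n=\mathbf 1\{V_n\le x\}$, and put

$$
\Gamma_{k,n}=\mathbb E[(V_n-x)(\chi_k-\chi_n)]=\mathbb E\big[|V_n-x|\,|\chi_k-\chi_n|\big]\ge0.
$$

Then $\Gamma_{k,k}=0$ and

$$
\Gamma_{k,n+1}\le(1+\epsilon_n)\Gamma_{k,n}+\langle u^n,g^k\rangle-\tfrac12\|u^n\|^2. \tag{9}
$$

To see this, note that $\mathbb E[(V_n-x)\chi_n]=-x^2/2$ for every $n$. So $\Gamma_{k,n+1}-\Gamma_{k,n}=\mathbb E[u_C^n(V_n)\chi_k]$. This is the sum of the following three terms:

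$$
\mathbb E[u_C^n(V_n)\chi_n]=\sum_cw_c\int_0^xu_c^n\big(1+(u_c^n)'\big)=\tfrac12\|u^n\|^2,
$$

$$
\mathbb E[u_C^n(x)(\chi_k-\chi_n)]=\langle u^n,g^k-g^n\rangle=\langle u^n,g^k\rangle-\|u^n\|^2,
$$

$$
\mathbb E\big[(u_C^n(V_n)-u_C^n(x))(\chi_k-\chi_n)\big]\le\epsilon_n\Gamma_{k,n}.
$$

Call an integer interval $[k,n]$ *calm* if $\sum_{t=k}^{n-1}\epsilon_t\le\eta$. The constant $\eta\in(0,1/8]$ is chosen small in the next two proofs, depending only on the design and $M$. The implied constants in those proofs do not depend on $\eta$.

### B.3 Violation controls drift

**Lemma B.1.** On a calm interval $\mathcal T$,

$$
\max_{k,n\in\mathcal T}\|g^n-g^k\|\lesssim\bar\Delta:=\max_{t\in\mathcal T}\Delta_t.
$$

*Proof.* We control one cell at a time. Suppose that $\mathcal D\subset\mathcal C$ is nonempty and that $t\mapsto g_c^t$ has oscillation $\lesssim\bar\Delta$ on $\mathcal T$ for every $c\notin\mathcal D$. We find a cell of $\mathcal D$ with the same property. Starting from $\mathcal D=\mathcal C$, the lemma follows after $|\mathcal C|$ steps.

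Let $E$ consist of the vectors of $L$ supported in $\mathcal D$. For $k,n\in\mathcal T$, comparing seminorms with kernel $E$ gives

$$
\operatorname{dist}(g^k-g^n,E)\lesssim\operatorname{dist}(g^k-g^n,L)+\sum_{c\notin\mathcal D}|g_c^k-g_c^n|\lesssim\bar\Delta.
$$

Let $\Lambda$ be the maximum of $|\xi_c^{k,n}|$ over $c\in\mathcal D$ and $k\le n$ in $\mathcal T$. Say it is attained at the cell $c_*$ and the times $k_*,n_*$. If $\Lambda=0$, then $g^t_{c_*}$ is constant by (8). Assume $\Lambda>0$. Summing (8) gives

$$
|\xi_c^{k,n}-(\sigma_c^n-\sigma_c^k)|\le\eta\Lambda\qquad(c\in\mathcal D). \tag{10}
$$

We claim that, for $k,n\in\mathcal T$,

$$
|\sigma_{c_*}^n-\sigma_{c_*}^k|\ge\Lambda/4\quad\Longrightarrow\quad |g_{c_*}^n-g_{c_*}^k|\lesssim\bar\Delta. \tag{11}
$$

We may take $k\le n$. Write $\xi=\xi^{k,n}$, so that $|\xi_{c_*}|\ge\Lambda/8$ by (10). Apply Lemma A.3 to $J=g^k-g^n$ and $E$. Each term $\gamma=\gamma^l$ conforms to $\xi$, is supported in $\mathcal D$, and is orthogonal to $\sigma^n-\sigma^k$. Hence

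$$
w|\gamma_{c_*}|\,\Lambda/8\le\langle\gamma,\xi\rangle=\langle\gamma,\xi-(\sigma^n-\sigma^k)\rangle\le\eta\Lambda\|\gamma\|.
$$

Choose $\eta<w/(8K_E)$ for all the finitely many possible $E$. Property 3 of Lemma A.3 then forces $\gamma_{c_*}=0$. So $J_{c_*}=r_{c_*}$, and property 2 proves (11).

By (10), the values of $\sigma_{c_*}$ at $k_*$ and $n_*$ differ by at least $\Lambda/2$. So (11) applies to this pair. It also links every $t\in\mathcal T$ to at least one of $k_*$ and $n_*$. The oscillation of $g_{c_*}$ is therefore $\lesssim\bar\Delta$. ∎

### B.4 The violation cannot surge

**Lemma B.2.** If $k\le N$ and $[k,N+M]$ is calm, then $\Delta_N\lesssim\Delta_k$.

*Proof.* By (7) we may assume $\Delta_k>0$. Let $\rho\ge2$ be a large constant, and suppose $\Delta_N>\rho^q\Delta_k$ for an integer $q\ge1$. We bound $q$, using implied constants that do not depend on $\rho$ or $q$.

Put $N'=N+M$. For $1\le j\le q$, let $\lambda_j=\rho^j\Delta_k$, and let $t_j$ be the last time in $[k,N]$ with $\Delta_{t_j}\le\lambda_j$. Then $t_1\le\dots\le t_q<N$. By (7), $\Delta_t\gtrsim\lambda_j$ throughout $[t_j,N]$. Define

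$$
\ell_j=\sum_{t=t_j}^{N'-1}\|u^t\|>0,\qquad 
D_j=\sum_{t=t_j}^{N'-1}\|u^t\|^2,\qquad 
v_j=\frac{\sigma^{N'}-\sigma^{t_j}}{\ell_j}.
$$

The vectors $v_j$ lie in the unit ball of $L^\perp$. We show that they are uniformly separated.

*Step 1: dissipation.* By (7),

$$
D_j\gtrsim\sum_{t=t_j}^N\Delta_t^2\gtrsim\lambda_j\sum_{t=t_j}^N\Delta_t\gtrsim\lambda_j\ell_j. \tag{12}
$$

Since $\langle u^t,g^{t_j}\rangle\le\lambda_j\|u^t\|$, iterating (9) gives $\Gamma_{t_j,t}\le e^\eta\lambda_j\ell_j\le2\lambda_j\ell_j$ for $t_j\le t\le N'$. Summing (9) and using $\Gamma_{t_j,N'}\ge0$, we get

$$
\tfrac12D_j\le\ell_j\langle v_j,g^{t_j}\rangle+2\eta\lambda_j\ell_j.
$$

In particular $D_j\lesssim\lambda_j\ell_j$. For small $\eta$, (12) also gives

$$
\langle v_j,g^{t_j}\rangle\ge c_1\lambda_j, \tag{13}
$$

where $c_1>0$ depends only on the design and $M$.

*Step 2: later stretches are short.* Let $j<l$. Then $\lambda_l\ell_l\lesssim D_l\le D_j\lesssim\lambda_j\ell_j$, so $\ell_l\lesssim\ell_j/\rho$.

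Iterating (8) gives $\|\xi^{t_j,t}\|\le2\ell_j$ for $t_j\le t\le N'$. Summing (8) then gives $\|\xi^{t_j,t_l}-(\sigma^{t_l}-\sigma^{t_j})\|\le2\eta\ell_j$. Consequently,

$$
\big\|\xi^{t_j,t_l}/\ell_j-v_j\big\|\lesssim\eta+1/\rho. \tag{14}
$$

*Step 3: separation.* Apply Lemma A.3 to $J=g^{t_j}-g^{t_l}$ and $E=L$. The remainder $r$ satisfies $J-r\in L$ and $\|r\|\lesssim\lambda_l$. By (8), $\langle\xi^{t_j,t_l},r\rangle\ge0$. Using (13) and (14),

$$
\begin{aligned}
c_1\lambda_l-\lambda_j
&\le-\langle v_l,J\rangle=-\langle v_l,r\rangle\\
&\le\big\langle\xi^{t_j,t_l}/\ell_j-v_l,\,r\big\rangle
\lesssim\lambda_l\big(\|v_j-v_l\|+\eta+1/\rho\big).
\end{aligned}
$$

Choose $\eta$ small and $\rho$ large. Then $\|v_j-v_l\|\gtrsim1$ for all $j<l$. The unit ball of $L^\perp$ contains only boundedly many such points, so $q\lesssim1$. ∎

### B.5 Proof of Theorem 3.1

Fix $\eta$ for which both lemmas hold. If $k\le n$ and $[k,n+M]$ is calm, they give $\|g^n-g^k\|\lesssim\Delta_k$. By (7), a further $M+1$ steps change $g$ by $\lesssim\Delta_n$, whatever their distortion. Therefore

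$$
[k,n-1]\text{ calm}\quad\Longrightarrow\quad \|g^n-g^k\|\lesssim\Delta_k\ \text{ and }\ \Delta_n\lesssim\Delta_k. \tag{15}
$$

When $n-k\le M$, this follows from (7) alone.

Fix $n$ and set $\tau_0=n$. Let $\tau_{j+1}$ be the first time for which $[\tau_j,\tau_{j+1}]$ is not calm, and stop if there is none. By (15), $\Delta_{\tau_{j+1}}\lesssim\Delta_t$ for every $t\in[\tau_j,\tau_{j+1})$. The weights $\epsilon_t$ on this range sum to more than $\eta$, so averaging gives

$$
\Delta_{\tau_{j+1}}\lesssim\sum_{t=\tau_j}^{\tau_{j+1}-1}\epsilon_t\Delta_t.
$$

Apply (15) on each block, including a possible infinite last block, and sum. We obtain

$$
\sup_{N\ge n}\|g^N-g^n\|\lesssim\sum_j\Delta_{\tau_j}\lesssim\Delta_n+\sum_{t\ge n}\epsilon_t\Delta_t. \tag{16}
$$

We now let $x$ vary. Write $\kappa_t=\kappa(Z_t)=\max_{i,c,x}|(P_ig^t(x))_c|$. By (7),

$$
\sup_x\Delta_t(x)\lesssim\kappa_t\lesssim\delta_t+\dots+\delta_{t+M-1}.
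$$

So $\sum_t\kappa_t^2\lesssim1$ by (5).

On each cell, $V_N$ is a nondecreasing function of $V_n$. Hence

$$
\mathbb E|V_N-V_n|=\sum_cw_c\int_0^1|G_c^N-G_c^n|.
$$

Integrating (16), and using (6), Cauchy–Schwarz and (5), gives

$$
\mathbb E|V_N-V_n|\lesssim\kappa_n+\sum_{t\ge n}\kappa_t\sqrt{I_t}\lesssim\Big(\sum_{t\ge n}\kappa_t^2\Big)^{1/2}.
$$

This is (3). The functions $G_c^n$ are thus Cauchy in $L^1$. They are uniformly Lipschitz, so they converge uniformly. The cell cdf of $Z_n$ is $G_c^n$ composed with the pooled cdf, and the pooled cdf converges on a dense set by Lemma A.2. The second part of that lemma completes the proof. ∎

## C Proofs for Section 4

We use the notation of Appendix B.1.

**Step 1: monotonicity.** For $n\ge1$, the score $Z_n$ is independent of the attribute just repaired, so $\kappa(Z_n)=\delta_n$. Given that attribute, $V_n$ is uniform. Since $|V_{n+1}-V_n|\le\delta_n$, the conditional cdfs of $V_{n+1}$ are within $\delta_n$ of the identity. Hence $\delta_{n+1}\le\delta_n$. The same argument gives $\delta_1\le2\kappa(Z_0)$.

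**Step 2: decrease of the step length.** Let $\mathcal E_n=\mathbb E(V_{n+1}-V_n)^2\le\delta_n^2$. Fix $n\ge2$. Let $B$ be the attribute repaired at step $n$, and let $B'$ be the other one.

The quantile function $q_b$ of $V_n$ given $B=b$ has a $w$-strongly convex primitive $\Phi_b$, because the corresponding cdf is $1/w$-Lipschitz. Both $V_{n-1}$ and $V_{n+1}$ are uniform given $B$, and $V_n=q_B(V_{n+1})$ almost surely. Thus

$$
0=\mathbb E[\Phi_B(V_{n-1})-\Phi_B(V_{n+1})]
\ge\mathbb E[V_n(V_{n-1}-V_{n+1})]+\tfrac w2\,\mathbb E(V_{n+1}-V_{n-1})^2.
$$

Expanding the squares in $\mathcal E_{n-1}-\mathcal E_n$ gives

$$
\mathcal E_{n-1}-\mathcal E_n\ge w\,\mathbb E(V_{n+1}-V_{n-1})^2. \tag{17}
$$

**Step 3: two repairs cannot cancel exactly.** Write $\delta=\delta_n$, which we may assume positive, and $u_b=u_b^n$. For a set $J$ of values of $B$, let $\alpha_J=\mathbb P(B\in J)$. Define

$$
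\Psi(y)=\max_J\Big\{\sum_{b\in J}\alpha_bu_b(y)-w\delta\,\alpha_J(1-\alpha_J)\Big\}.
$$

Such a penalized maximum selects well-separated clusters, a device due to Graf (1990).

The function $\Psi$ is Lipschitz and $\Psi(0)=0$. Also $\max\Psi\ge\frac34w\delta$: at a point where $|u_b|=\delta$, take $J=\{b\}$ or its complement, and use $\sum_b\alpha_bu_b=0$. Hence $\int_0^1|\Psi'|\ge\frac34w\delta$.

For almost every $y$ and any maximizer $J$ at $y$, we have $\Psi'(y)=\beta$, where

$$
\beta=\sum_{b\in J}\alpha_bu_b'(y),\qquad |\beta|\le e_n(y).
$$

Put $\theta=w\delta(1-2\alpha_J)$. Comparing $J$ with the sets obtained by removing or adding one value gives

$$
u_b(y)\ge\theta+w^2\delta\quad(b\in J),\qquad 
u_b(y)\le\theta-w^2\delta\quad(b\notin J).
$$

Condition on $V_n=y$. Then $V_{n+1}=y+u_B(y)$ is at distance at least $w^2\delta$ from $y+\theta$. It exceeds $y+\theta$ with probability $\alpha_J+\beta$.

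On the other hand, $V_{n-1}$ is almost surely a function of $(B',V_n)$, and $B'$ is independent of $V_n$. So $V_{n-1}$ exceeds $y+\theta$ with probability $\mathbb P(B'\in J')$, for some set $J'$.

Let $\gamma_0$ be the smallest nonzero value of $|\mathbb P(B\in J)-\mathbb P(B'\in J')|$ over all pairs of sets. It depends only on the design. If $|\beta|\le\gamma_0/2$, the two exceedance probabilities differ by at least $|\beta|$. In all cases they differ by at least $|\beta|-2\beta^2/\gamma_0$.

Whenever exactly one of $V_{n-1}$ and $V_{n+1}$ exceeds $y+\theta$, the two differ by at least $w^2\delta$. Integrating over $y$, and using (5) and (17), we obtain

$$
\mathcal E_{n-1}-\mathcal E_n\ge c_2\,\delta_n^2(\delta_n-K_2I_n), \tag{18}
$$

where $c_2,K_2>0$ depend only on the design.

**Step 4: the rate.** Let $H=\log|\mathcal C|$ and $n\ge1$. By (5), at least half of the times $t\in(n,2n]$ satisfy $I_t\le2H/n$. Suppose $\delta_{2n}\ge4K_2H/n$. Then (18) and Step 1 give a decrease of at least $c_2\delta_{2n}^3/2$ at each such time. By (17), $\mathcal E_t$ does not increase at the other times. Therefore

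$$
n\,\delta_{2n}^3\lesssim\mathcal E_n\le\delta_n^2.
$$

In either case, $a_n=n\delta_n$ satisfies $a_{2n}\lesssim\max(1,a_n^{2/3})$. So $a_n$ is bounded along powers of two by a constant depending only on the design. Monotonicity gives $\delta_n\lesssim1/n$ for all $n$.

The other two bounds follow from (3), because

$$
\sum_{t\ge n}\kappa_t^2\lesssim\frac1n,\qquad 
\sum_{t\ge0}\kappa_t^2\lesssim\kappa_0^2+\sum_{t\ge1}\min(\kappa_0,1/t)^2\lesssim\kappa_0.
$$

**Step 5: sharpness.** Take example (1), and repair $S$ first. The densities given $S$ differ from $1$ only on two intervals of length $2a$, where they equal $0$ on one and $2$ on the other. So $\delta_0=2a$. Since $Z_0$ is independent of $A$, Step 1 applies from time $0$, and $\delta_t\le2a$ for all $t$.

The individuals in cells $(1,1)$ and $(2,0)$ start at rank distance at least $1/4-a$ from $1/2$. For $t\le1/(16a)$ they have moved by at most $1/8$, so none has crossed $1/2$. Consequently,

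$$
\begin{aligned}
&\mathbb P(V_t\le\tfrac12,S=0)-\mathbb P(V_t\le\tfrac12,A=1)\\
&\qquad=\mathbb P(V_t\le\tfrac12,C=(2,0))-\mathbb P(V_t\le\tfrac12,C=(1,1))=a.
\end{aligned}
$$

One of the two attributes is independent of $V_t$, so one term on the first line equals $1/4$. Hence $\kappa(Z_t)\ge2a$, and equality holds. Taking $a=1/(16n)$ completes the proof of Theorem 4.1. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

Write

$$
\beta_j=\mathbb P(A=j),\quad \alpha_s=\mathbb P(S=s),\quad p_j=\mathbb P(S=0\mid A=j),\quad c_j=\pi_{j\mid0}-\pi_{j\mid1}.
$$

The number $c_j$ has the sign of $p_j-\alpha_0$.

**Step 1: one round.** Consider a locally fair score with silo cdfs $F_j$. Its global gap is

$$
D(x)=\mathbb P(Z\le x\mid S=0)-\mathbb P(Z\le x\mid S=1)=\sum_jc_jF_j(x).
$$

The global repair applies $T_s=Q^*\circ\big(\sum_j\pi_{j\mid s}F_j\big)$ to group $s$. Call the resulting cell cdfs $\widetilde F_{j,s}$. Their quantile functions are $T_s\circ Q_j$ almost everywhere, where $Q_j$ is the quantile function of $F_j$. The next local repair averages these. So the whole round applies

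$$
R_j=p_jT_0+(1-p_j)T_1
$$

in silo $j$. Let $F_j^+$ and $D^+$ be the new silo cdfs and gap.

**Step 2: following a threshold.** We claim that for every $x\in[-\infty,\infty]$ there is $y\in[-\infty,\infty]$ such that

$$
\sum_j|c_j|\,|F_j^+(y)-F_j(x)|=|D(x)|-|D^+(y)|,
\qquad F_j^+(y)=F_j(x)\ \text{ if }c_j=0. \tag{19}
$$

If all the $F_j(x)$ equal $0$, or all equal $1$, take $y=-\infty$ or $y=+\infty$. Otherwise both group cdfs lie in $(0,1)$ at $x$, so $T_0(x)$ and $T_1(x)$ are finite. By symmetry between the groups, assume $D(x)\ge0$. Then $T_0(x)\ge T_1(x)$. Set

$$
y=\alpha_0T_0(x)+\alpha_1T_1(x).
$$

We have $R_j(x)-y=(p_j-\alpha_0)(T_0(x)-T_1(x))$, and Lemma A.1 gives $F_j^+(R_j(x))=F_j(x)$. Hence

$$
c_j\big(F_j^+(y)-F_j(x)\big)\le0,
$$

and $F_j^+(y)=F_j(x)$ when $c_j=0$. The sum in (19) therefore equals $D(x)-D^+(y)$.

It remains to show $D^+(y)\ge0$. Since $T_1(x)\le y\le T_0(x)$, Lemma A.1 gives

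$$
\widetilde F_{j,0}(y)\le F_j(x)\le\widetilde F_{j,1}(y).
$$

The sets $\{T_0\le y\}$ and $\{T_1\le y\}$ are nested, and $\{R_j\le y\}$ lies between them. So $\widetilde F_{j,0}(y)\le F_j^+(y)\le\widetilde F_{j,1}(y)$. Global parity of the intermediate score now gives

$$
D^+(y)\ge\sum_j\pi_{j\mid0}\widetilde F_{j,0}(y)-\sum_j\pi_{j\mid1}\widetilde F_{j,1}(y)=0.
$$

This proves (19).

**Step 3: convergence.** Let $n\le N$ range over times just after a local repair. Write $F_j^n$, $D^n$ and $\bar F^n=\sum_j\beta_jF_j^n$ for the silo cdfs, gap and pooled cdf. By Lemma A.2, the pooled laws converge. Fix a continuity point $x$ of the limit cdf.

We have $Z_{n+1}\perp\!\!\!\perp S$ and $\mathbb E(Z_{n+1}-Z_n)^2\to0$. So both group laws converge to the pooled limit, and $D^n(x)\to0$.

Iterating (19) from time $n$ to time $N$, and telescoping, produces a point $y$ with

$$
\max_j|F_j^N(y)-F_j^n(x)|\lesssim|D^n(x)|.
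$$

All the differences $F_j^N(y)-F_j^N(x)$ have the same sign. Hence

$$
\sum_j\beta_j|F_j^N(y)-F_j^N(x)|=|\bar F^N(y)-\bar F^N(x)|
\lesssim|D^n(x)|+|\bar F^n(x)-\bar F^N(x)|.
$$

The last two displays show that $F_j^n(x)$ is Cauchy. The cell laws therefore converge along these times, and along all times because the steps tend to zero. Lemma A.2 gives convergence of the scores and both parities.

**Step 4: the disparity bound.** Both repairs are nearest-point projections. For every $n\ge1$, the score $Z_n$ satisfies the constraint onto which $Z_{n+1}$ is projected. So $\mathbb E(Z_{n+1}-Z_n)^2$ is nonincreasing for $n\ge1$. Its sum is at most $\operatorname{Var}Z_0$, so it is at most $\operatorname{Var}(Z_0)/n$. Finally, $U_2(Z_n;S)$ equals either this quantity or zero. ∎

### D.2 Proof of Proposition 5.2

A law has a density exactly when its quantile function satisfies $Q'>0$ almost everywhere. Its entropy is then $\int_0^1\log Q'$. Concavity of the logarithm gives the standard entropy inequality for barycenters: $h(Z'\mid B)\ge h(Z\mid B)$ for $Z'=\mathsf R_BZ$. By data processing,

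$$
h(Z'\mid C)=h(Z'\mid B)-I(Z';C\mid B)\ge h(Z\mid B)-I(Z;C\mid B)=h(Z\mid C).
$$

The same argument applies inside each silo for a local repair.

Entropy is upper semicontinuous under weak convergence with convergence of second moments, because relative entropy to a Gaussian is weakly lower semicontinuous. Hence $h(Z_\infty\mid C)\ge h(Z_0\mid C)$. The variance bound follows from $\operatorname{Var}\ge e^{2h}/(2\pi e)$ in each cell and Jensen's inequality. ∎
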